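# A Short Analysis of Constrained Stochastic Nonconvex Optimization with State-dependent Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Roy, Balasubramanian and Ghadimi on averaged stochastic approximation for constrained nonconvex problems with state-dependent Markov data. The proof covers both the projection-based and the projection-free algorithm. It treats the noise in the moving-average gradient as an error in solving the projection subproblem, which reduces the theorem to one deterministic inequality and one variance bound. Neither a Poisson equation nor a second trajectory of iterates is needed. With a different step size, the same proof lowers the number of stochastic gradients from $\mathcal O(\epsilon^{-2.5})$ to $\mathcal O(\epsilon^{-2})$, and the number of linear minimizations from $\mathcal O(\epsilon^{-5.5})$ to $\mathcal O(\epsilon^{-3})$.

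## 1 Introduction

This paper concerns the problem
$$
\min_{\theta\in\Theta} f(\theta),\qquad f(\theta)=\mathbb E_{x\sim\pi_\theta}[F(\theta,x)], \tag{1}
$$
where $\Theta\subset\mathbb R^d$ is compact and convex, $f$ may be nonconvex, and $\pi_\theta$ is the stationary law of a Markov kernel $P_\theta$. The data form a single trajectory, with $x_{k+1}$ drawn from $P_{\theta_k}(x_k,\cdot)$. Stochastic gradients are therefore biased and correlated, and their law moves with the iterate.

Roy, Balasubramanian and Ghadimi [RBG22, Theorem 2.1] established the rate $\mathcal O(N^{-2/5})$ for $N$ steps of a moving-average method for (1). They split the noise into three parts using a Poisson equation, construct a hypothetical run of the algorithm, and bound the distance between the two runs.

We work with the actual iterates only. The gradient estimate is a moving average of true gradients plus a moving average $m_k$ of noise. On every sample path, $m_k$ costs no more than an error of order $\|m_k\|^2$ in the projection subproblem. Probability is needed only to bound $\mathbb E\|m_k\|^2$, and that bound uses nothing about the iterates except that they move slowly.

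### 1.1 Motivating Example

State-dependent data arise, for instance, in strategic classification, where agents keep adjusting their features to the current classifier [RBG22, Section 1.1]. A much simpler instance already shows what bound to expect.

Take $\Theta=[-1,1]$, $F(\theta,x)=\theta x$, and independent uniform signs $x_k$, so that $\nabla f=0$. The gradient estimate $z_{k+1}=(1-\eta)z_k+\eta x_{k+1}$, started at $z_0=1$, satisfies
$$
z_k=(1-\eta)^k+m_k,\qquad \mathbb E m_k=0,\qquad \mathbb E m_k^2=\frac{\eta}{2-\eta}\big(1-(1-\eta)^{2k}\big).
$$
For $1/N\le\eta\le1/2$, its mean squared error over $N$ steps has order $1/(N\eta)+\eta$. The first term comes from a noise-free recursion and the second is a variance. We show that problem (1) separates in the same way.

### 1.2 Preliminaries and Main Contributions

Let $\|\cdot\|$ be the Euclidean norm and $\Pi$ the projection onto $\Theta$. The theorem of [RBG22] sets the proximal parameter to $\beta=1$, and we do so throughout. The convergence criterion is
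$$
V(\theta,z)=\|\Pi(\theta-z)-\theta\|^2+\|z-\nabla f(\theta)\|^2. \tag{2}
$$
Since $\Pi$ is nonexpansive, $2V(\theta,z)$ bounds the squared gradient mapping $\|\theta-\Pi(\theta-\nabla f(\theta))\|^2$. An output is *$\epsilon$-stationary* if $\mathbb E V\le\epsilon$. We count calls to the stochastic first-order oracle (SFO) and to the linear minimization oracle (LMO) over $\Theta$.

Our **main contributions** are as follows.

- We reprove both parts of [RBG22, Theorem 2.1] from three short lemmas. Beyond elementary convexity, we import only the textbook ergodic theorem for a single, fixed Markov kernel.
- The proof gives a bound for general step sizes. It yields the complexities in Table 1 and removes the logarithm from the state-independent result [RBG22, Theorem 2.2].

| Analysis | Data | SFO | LMO |
|---|---|---|---|
| [XBG22] | iid | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-3})$ |
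| [RBG22] | state-independent chain | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| [RBG22] | state-dependent chain | $\mathcal O(\epsilon^{-2.5})$ | $\mathcal O(\epsilon^{-5.5})$ |
| This paper | either kind of chain | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-3})$ |

*Table 1: Oracle calls sufficient for the projection-free moving-average method to reach $\epsilon$-stationarity.*

### 1.3 Related Work

**Optimization with Markov Data.** The closest work is [RBG22], and we know of no other proof of its main theorem. Other algorithms have been analyzed under state-dependent data through the Poisson equation, including projected SGD [AL22] and mirror descent [PB26]. Variance-reduced conditional gradient methods for a fixed chain are studied in [Pen26].

Conditioning several steps into the past is a standard alternative to the Poisson equation [BRS18, SY19], and [RBG22] uses it for state-independent chains. Our Lemma A.1 compares the data with a chain whose parameter is frozen, as in [ZXL19]. Moment bounds for slowly controlled chains go back to [BMP90, AMP05].

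**Noise Averaging.** Subtracting averaged noise to obtain an inexact deterministic iteration is an idea of Bravo and Cominetti [BC24], developed for nonexpansive maps. It is extended to a fixed finite Markov chain in [BZ26], using the Poisson equation, and applied to contractions in [Cha26]. Separating noise from drift is also common in analyses of momentum [CM20]. What we add is the reduction to a *quadratic* subproblem error, inequality (13), together with a variance bound for controlled chains that has no logarithmic loss.

**Conditional Gradient-Type Methods.** The averaged method and its merit function come from [GRW20]. The projection-free version, and the addition of the gradient error to the merit function, come from [XBG22]. We use that merit function, evaluated at the noise-free average. The estimate for the inner loop is the standard one [Jag13].

## 2 Main Results

### 2.1 Methodology

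We recall the algorithms of [RBG22], with its choices $\beta=\omega=1$ and with both loops indexed from $0$. The initial values $\theta_0\in\Theta$, $z_0$ and $x_0$ are fixed, and $D$ bounds the diameter of $\Theta$. The subproblem at step $k$ is to minimize
$$
H_k(y)=\langle z_k,y-\theta_k\rangle+\tfrac12\|y-\theta_k\|^2\quad\text{over }y\in\Theta .
$$

> **Algorithm 1 (Inexact Averaged Stochastic Approximation).** For $k=0,\dots,N$:
>
> 1. Set $y_k=\Pi(\theta_k-z_k)$, or compute $y_k$ by Algorithm 2.
> 2. Set $\theta_{k+1}=\theta_k+\eta_{k+1}(y_k-\theta_k)$.
> 3. Set $z_{k+1}=(1-\eta_{k+1})z_k+\eta_{k+1}\nabla F(\theta_k,x_{k+1})$.
>
> Return $(\theta_R,z_R)$, where $R\in\{1,\dots,N\}$ is independent of the run and $\mathbb P(R=k)\propto\eta_k$.

> **Algorithm 2 (Inexact Conditional Gradient).** Set $w_0=\theta_k$. For $i=0,\dots,t_k-1$:
>
> 1. Find $v_i\in\Theta$ that minimizes $\langle\nabla H_k(w_i),\cdot\rangle$ over $\Theta$ to within $D^2/(i+2)$.
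> 2. Set $w_{i+1}=(1-\mu_i)w_i+\mu_iv_i$, where $\mu_i=2/(i+2)$.
>
> Return $y_k=w_{t_k}$.

We write $\delta_k=H_k(y_k)-\min_\Theta H_k$ for the subproblem error. It is zero when the projection is used.

### 2.2 Assumptions

Let $\mathcal F_k=\sigma(\theta_0,x_0,\dots,\theta_k,x_k)$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a weight $U\ge1$, put $\|h\|_U=\sup_x\|h(x)\|/U(x)$. The same symbol denotes the induced operator norm. A probability measure $\pi$ acts as the operator that sends $h$ to the constant $\pi h=\int h\,d\pi$.

**Assumption 2.1.** The set $\Theta$ is closed and convex, with diameter at most $D$.

**Assumption 2.2.** The function $f$ is continuously differentiable, and $\nabla f(\theta)=\pi_\theta\nabla F(\theta,\cdot)$ on $\Theta$.

**Assumption 2.3.** Given $\mathcal F_k$, the sample $x_{k+1}$ has law $P_{\theta_k}(x_k,\cdot)$. Each $P_\theta$ is irreducible and aperiodic. There are a function $\mathcal V:\mathbb R^d\to[1,\infty)$, a set $S$, a probability measure $\nu$, an integer $l\ge1$, and constants $\alpha_0\ge2$, $\lambda\in(0,1)$ and $b,\kappa,\epsilon_0,c>0$ such that, for all $\theta,\theta'\in\Theta$:

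- **(a)** $P_\theta^l\mathcal V^{\alpha_0}\le\lambda\mathcal V^{\alpha_0}+b\mathbf 1_S$, $\;P_\theta\mathcal V^{\alpha_0}\le\kappa\mathcal V^{\alpha_0}$, and $P^l_\theta(x,\cdot)\ge\epsilon_0\nu$ for $x\in S$;
- **(b)** $\|\nabla F(\theta,\cdot)\|_{\mathcal V}\le c$ and $\|\nabla F(\theta,\cdot)-\nabla F(\theta',\cdot)\|_{\mathcal V}\le c\|\theta-\theta'\|$;
- **(c)** $\|P_\theta-P_{\theta'}\|_U\le c\|\theta-\theta'\|$ for $U=\mathcal V$ and for $U=\mathcal V^{\alpha_0}$.

These are Assumptions 2.1, 2.2 and 2.4 of [RBG22]. We do not need its remaining assumption, a uniform bound on the conditional second moments of the stochastic gradients.

The identity in Assumption 2.2 is implicit in [RBG22]: it results from integrating the Poisson equation [RBG22, (18)] against $\pi_\theta$. We state it because the theorem is false without it. For example, take $\Theta=[-1,1]$, $F(\theta,x)=x$, $z_0=0$, and $x_{k+1}=\pm1$ with probabilities $(2\pm\theta_k)/4$. Then $z_k=0$ and $\nabla f=1/2$, so $V(\theta_k,z_k)=1/4$ for all $k$.

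From now on, $C$ denotes a deterministic constant that may change from line to line. It depends on the problem and the initial values, but not on $N$, the time indices, or the step sizes. Put
$$
h_\theta=\nabla F(\theta,\cdot)-\nabla f(\theta),\qquad\text{so that }\pi_\theta h_\theta=0 .
$$
The next proposition concerns fixed parameters only. It is known [AMP05], and we include a proof in Section A.2 for completeness.

**Proposition 2.1.** *Under Assumptions 2.1–2.3, each $P_\theta$ has a unique stationary law, and $\nabla f$ is $L$-Lipschitz on $\Theta$ for some $L$. Moreover, there is $\rho\in(0,1)$ such that, for all $\theta,\theta'\in\Theta$ and $n\ge0$,*
$$
\|P_\theta^nh_\theta\|_{\mathcal V}\le C\rho^n,\qquad \|h_\theta-h_{\theta'}\|_{\mathcal V}\le C\|\theta-\theta'\|. \tag{3}
$$

### 2.3 State-dependent Markov Chain

**Theorem 2.1.** *Under Assumptions 2.1–2.3 there is $\eta_*\in(0,1]$ with the following property. If the step sizes are deterministic and satisfy*
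$$
\eta/2\le\eta_k\le\eta\le\eta_*\qquad(1\le k\le N+1), \tag{4}
$$
*then the output of Algorithm 1 satisfies*
$$
\mathbb E V(\theta_R,z_R)\le C\Big(\frac1{N\eta}+\eta+\frac1N\sum_{k=1}^N\mathbb E\delta_k\Big). \tag{5}
$$
*In particular, the choice $\eta_k=(N+k)^{-3/5}$ gives $\mathbb E V(\theta_R,z_R)=\mathcal O(N^{-2/5})$ in both of the following cases:*

- *(a) $y_k$ is computed by projection;*
- *(b) $y_k$ is computed by Algorithm 2 with $t_k=\lceil\eta_k^{-2}\rceil$.*

Parts (a) and (b) are [RBG22, Theorem 2.1].

**Remark 1.** Algorithm 2 gives $\delta_k\le4D^2/(t_k+1)$; see (11). With $\eta_k=N^{-1/2}$ and $t_k=\lceil\sqrt k\rceil$, the bound (5) is therefore $\mathcal O(N^{-1/2})$, while $\sum_kt_k=\mathcal O(N^{3/2})$. This gives the last row of Table 1. The example in Section 1.1 shows that the first two terms of (5) cannot be improved.

The proof rests on the decomposition $z_k=g_k+m_k$, where $g_0=z_0$, $m_0=0$, and
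$$
\begin{aligned}
g_{k+1}&=(1-\eta_{k+1})g_k+\eta_{k+1}\nabla f(\theta_k),\\
m_{k+1}&=(1-\eta_{k+1})m_k+\eta_{k+1}\xi_{k+1},\qquad \xi_{k+1}=h_{\theta_k}(x_{k+1}).
\end{aligned} \tag{6}
$$
All lemmas below are stated under Assumptions 2.1–2.3 and (4).

**Lemma 2.1 (Averaged noise).** *For $0\le k\le N$ we have $\mathbb E\|m_k\|^2\le C\eta$.*

**Lemma 2.2 (Pathwise descent).** *On every sample path there are numbers $W_k$ with $|W_k|\le C$ such that, for $0\le k\le N$,*
$$
\tfrac14\eta_{k+1}V(\theta_k,z_k)\le W_k-W_{k+1}+C\eta_{k+1}\big(\|m_k\|^2+\delta_k+\eta_{k+1}\big). \tag{7}
$$

**Outline of the proof of Theorem 2.1.** Summing (7) and inserting Lemma 2.1 gives (5). For Lemma 2.2, strong convexity shows that $y_k$ also solves the subproblem with $g_k$ in place of $z_k$, up to an error of order $\delta_k+\|m_k\|^2$. For Lemma 2.1, the parameter moves by at most $Dn\eta$ in $n$ steps, so the correlation of the noise at lag $n$ is $\mathcal O(\rho^n+n\eta)$. Appendix A contains the full proofs.

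### 2.4 State-independent Markov Chain

**Corollary 2.1.** *Suppose that $P_\theta=P$ for all $\theta$, and that Assumptions 2.1, 2.2 and 2.3(a)–(b) hold. Take $\eta_k=N^{-1/2}$, and use either the projection or Algorithm 2 with $t_k=\lceil\sqrt k\rceil$. Then $\mathbb E V(\theta_R,z_R)=\mathcal O(N^{-1/2})$.*

*Proof.* Assumption 2.3(c) holds trivially, so Theorem 2.1 and Remark 1 apply. ∎

This is [RBG22, Theorem 2.2] without its factor $\log N$.

## 3 Discussion

Under the assumptions of [RBG22], the moving-average method has the same orders of complexity for state-dependent Markov data as are known for iid data. The data enter only through Lemma 2.1. For smooth $f$, the bound (5) therefore holds for any noise process with $\mathbb E\|m_k\|^2=\mathcal O(\eta)$.

Our constants are not explicit, because $\rho$ comes from a compactness argument. We do not address their sharp dependence on the mixing rate, or whether $\mathcal O(\epsilon^{-3})$ LMO calls are necessary.

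## A Proofs for the State-dependent Case

We first bound the bias of the noise by freezing the parameter.

**Lemma A.1.** *If $\eta_*$ is small enough, then for $k\ge0$ and $n\ge1$ with $k+n\le N$,*
$$
\|\xi_{k+n}\|_{L^2}\le C,\qquad \|\mathbb E_k\xi_{k+n}\|_{L^2}\le C(\rho^n+n\eta). \tag{8}
$$

*Proof.* All $y_j$ and $\theta_j$ lie in $\Theta$, so $\|\theta_{k+i}-\theta_k\|\le Di\eta$. Write $P=P_{\theta_k}$. Let $U$ be $\mathcal V$ or $\mathcal V^{\alpha_0}$, and let $h$ be a function, possibly depending on $\theta_k$, with $\|h\|_U\le C$. Telescoping the quantities $\mathbb E_k[P^{n-i}h(x_{k+i})]$ over $i$ gives
$$
\mathbb E_kh(x_{k+n})-P^nh(x_k)=\sum_{i=0}^{n-1}\mathbb E_k\big[(P_{\theta_{k+i}}-P)P^{n-1-i}h(x_{k+i})\big].
$$
All terms are integrable because $P_\theta\mathcal V^{\alpha_0}\le\kappa\mathcal V^{\alpha_0}$. By Assumption 2.3(c),
$$
\|\mathbb E_kh(x_{k+n})\|\le\|P^nh(x_k)\|+cDn\eta\sum_{i=0}^{n-1}\|P^{n-1-i}h\|_U\,\mathbb E_kU(x_{k+i}). \tag{9}
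$$
We apply this inequality twice.

First take $h=U=\mathcal V^{\alpha_0}$ and $n=l$. By Assumption 2.3(a), each summand is at most $\kappa^{l-1}U(x_k)$, and hence
$$
\mathbb EU(x_{k+l})\le(\lambda+cDl^2\kappa^{l-1}\eta)\,\mathbb EU(x_k)+b .
$$
Choose $\eta_*$ so that the factor in parentheses is at most $(1+\lambda)/2$. Since $\mathbb EU(x_j)\le\kappa^jU(x_0)$ for $j<l$, iteration gives $\mathbb EU(x_j)\le C$ for all $j\le N$. As $\alpha_0\ge2$, it follows that $\|\mathcal V(x_j)\|_{L^2}\le C$. This proves the first claim, because $\|\xi_j\|\le C\mathcal V(x_j)$.

Next take $h=h_{\theta_k}$ and $U=\mathcal V$. By (3), $\|P^jh\|_{\mathcal V}\le C\rho^j$. Taking $L^2$ norms in (9) and summing the geometric series gives
$$
\|\mathbb E_kh_{\theta_k}(x_{k+n})\|_{L^2}\le C(\rho^n+n\eta).
$$
By (3) again, $\|\xi_{k+n}-h_{\theta_k}(x_{k+n})\|\le Cn\eta\,\mathcal V(x_{k+n})$. The second claim follows. ∎

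**Proof of Lemma 2.1.** Let $M=\max_{k\le N}\|m_k\|_{L^2}$, which is finite by (8). Let $\tau=\lceil\eta^{-1/2}\rceil$, so that $\tau^2\eta\le4$ and $\rho^\tau\le C/\tau\le C\sqrt\eta$. Put $m_j=\xi_j=0$ for $j\le0$.

Fix $1\le k\le N$. Unrolling (6) gives
$$
m_{k-1}=a_0m_{k-\tau}+\sum_{n=1}^{\tau-1}a_n\xi_{k-n},
$$
with deterministic coefficients $a_0\in[0,1]$ and $a_n\in[0,\eta]$ for $n\ge1$. Take the inner product with $\xi_k$, and condition each nonzero term on $\mathcal F_{k-\tau}$ or $\mathcal F_{k-n}$, respectively. The Cauchy–Schwarz inequality and (8) give
$$
|\mathbb E\langle m_{k-1},\xi_k\rangle|\le CM(\rho^\tau+\tau\eta)+C\eta\sum_{n=1}^{\tau-1}(\rho^n+n\eta)\le C(M\sqrt\eta+\eta). \tag{10}
$$
Squaring (6), and using (10) and $\mathbb E\|\xi_k\|^2\le C$, we obtain
$$
\mathbb E\|m_k\|^2\le(1-\eta_k)\,\mathbb E\|m_{k-1}\|^2+\eta_k\,C(M\sqrt\eta+\eta).
$$
Since $m_0=0$, induction gives $M^2\le C(M\sqrt\eta+\eta)$. Solving this quadratic inequality yields $M^2\le C\eta$. ∎

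### A.1 Proof of Theorem 2.1

Sum (7) over $k=1,\dots,N$ and take expectations. By (4) and Lemma 2.1,
$$
\frac\eta8\sum_{k=1}^N\mathbb EV(\theta_k,z_k)\le C+CN\eta^2+C\eta\sum_{k=1}^N\mathbb E\delta_k .
$$
Condition (4) also gives $\mathbb P(R=k)\le2/N$, and (5) follows.

For Algorithm 2, put $G_i=H_k(w_i)-\min_\Theta H_k$. Convexity and the choice of $v_i$ give $\langle\nabla H_k(w_i),v_i-w_i\rangle\le-G_i+\mu_iD^2/2$. Expanding the quadratic $H_k$ then gives $G_{i+1}\le(1-\mu_i)G_i+\mu_i^2D^2$. Hence $(i+1)(i+2)G_{i+1}\le i(i+1)G_i+4D^2$, and summing over $i<t_k$ yields
$$
\delta_k\le\frac{4D^2}{t_k+1}\qquad(t_k\ge1). \tag{11}
$$

Finally, let $\eta_k=(N+k)^{-3/5}$. Then (4) holds with $\eta=(N+1)^{-3/5}$ for all large $N$. We have $\delta_k=0$ in case (a) and $\delta_k\le4D^2\eta^2$ in case (b). In both cases the right side of (5) is $\mathcal O(N^{-2/5})$. For the finitely many remaining $N$, the expectation is finite because $\mathbb E\mathcal V^{\alpha_0}(x_k)\le\kappa^k\mathcal V^{\alpha_0}(x_0)$. ∎

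### A.2 Proofs of the Results Used in Theorem 2.1

**Proof of Lemma 2.2.** The function $\psi(v)=\frac12\operatorname{dist}(v,\Theta)^2$ is convex, with gradient $v-\Pi(v)$. Put $A=1+2L^2$ and
$$
e_k=g_k-\nabla f(\theta_k),\qquad \Phi_k=f(\theta_k)+\tfrac12\|g_k\|^2-\psi(\theta_k-g_k),\qquad W_k=A\Phi_k+\|e_k\|^2 .
$$
By (6), $\|g_k\|\le\max\{\|z_0\|,\max_\Theta\|\nabla f\|\}$. Hence $\|e_k\|\le C$ and $|W_k|\le C$.

Fix $k$, drop it from the notation, and write $\gamma=\eta_{k+1}$. Set
$$
p=\Pi(\theta-g),\qquad u=p-\theta,\qquad r=y-p,\qquad q=g+u,\qquad \Delta=\delta+\|m\|^2 .
$$
Then $\theta_{k+1}=\theta+\gamma(u+r)$, $\;g_{k+1}=g-\gamma e$, and $\nabla\psi(\theta-g)=-q$. The projection satisfies $\langle q,v-p\rangle\ge0$ for all $v\in\Theta$. Taking $v=\theta$ and $v=y$ gives
$$
\langle q,u\rangle\le0\le\langle q,r\rangle. \tag{12}
$$

*Step 1: the noise is a subproblem error.* Since $\nabla H_k(p)=z+u=q+m$,
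$$
\delta\ge H_k(y)-H_k(p)=\langle q+m,r\rangle+\tfrac12\|r\|^2\ge\langle q,r\rangle+\tfrac14\|r\|^2-\|m\|^2 .
$$
Together with (12), this yields
$$
\langle q,u+r\rangle\le\Delta,\qquad\|r\|^2\le4\Delta. \tag{13}
$$

*Step 2: descent.* Use the smoothness of $f$ and the convexity of $\psi$, and then substitute $g=q-u$ and $\nabla f(\theta)=q-u-e$:
$$
\begin{aligned}
\Phi_{k+1}-\Phi_k&\le\gamma\big[\langle\nabla f(\theta),u+r\rangle-\langle g,e\rangle+\langle q,u+r+e\rangle\big]+C\gamma^2\\
&=\gamma\big[2\langle q,u+r\rangle-\|u\|^2-\langle u+e,r\rangle\big]+C\gamma^2 .
\end{aligned} \tag{14}
$$
Next, $e_{k+1}=(1-\gamma)e+\nabla f(\theta)-\nabla f(\theta_{k+1})$, so $\|e_{k+1}\|\le(1-\gamma)\|e\|+\gamma L\|u+r\|$. By convexity of the square,
$$
\|e_{k+1}\|^2-\|e\|^2\le\gamma\big[-\|e\|^2+2L^2\|u\|^2+2L^2\|r\|^2\big]. \tag{15}
$$
Add $A$ times (14) to (15). Using $A|\langle u+e,r\rangle|\le\frac12(\|u\|^2+\|e\|^2)+A^2\|r\|^2$ and (13), we get
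$$
W_{k+1}-W_k\le-\tfrac\gamma2\big(\|u\|^2+\|e\|^2\big)+C\gamma(\Delta+\gamma).
$$
Finally, $z=g+m$ and $\Pi$ is nonexpansive, so $V(\theta,z)\le2(\|u\|^2+\|e\|^2)+4\|m\|^2$. This proves (7). ∎

**Proof of Proposition 2.1.** We use the following ergodic theorem [MT09, Theorems 15.0.1 and 16.0.1].

> Let $Q$ be an irreducible aperiodic kernel and $\mathcal V\ge1$ a finite function. Suppose that $Q\mathcal V\le\lambda'\mathcal V+b'\mathbf 1_S$ with $\lambda'<1$ and $b'<\infty$, and that $Q(x,\cdot)\ge\epsilon_0\nu$ for $x\in S$, where $\epsilon_0>0$ and $\nu$ is a probability measure. Then $Q$ has a unique stationary law $\pi$, with $\pi\mathcal V<\infty$ and $\|Q^n-\pi\|_{\mathcal V}\to0$.

By Jensen's inequality, Assumption 2.3(a) implies $P^l_\theta\mathcal V\le\lambda^{1/\alpha_0}\mathcal V+b^{1/\alpha_0}\mathbf 1_S$ and $\|P_\theta\|_{\mathcal V}\le\kappa^{1/\alpha_0}$. Powers of an irreducible aperiodic kernel are irreducible and aperiodic [MT09, Proposition 5.4.5], so the theorem applies to $Q=P_\theta^l$. Call its stationary law $\pi_\theta$. Since $\pi_\theta P_\theta$ is also stationary for $Q$, the law $\pi_\theta$ is the unique stationary law of $P_\theta$. Integrating the drift inequality gives $\pi_\theta\mathcal V\le B:=b^{1/\alpha_0}/(1-\lambda^{1/\alpha_0})$.

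*Uniformity in $\theta$.* Fix $\theta$ and choose $n\ge1$ with $\|P_\theta^n-\pi_\theta\|_{\mathcal V}<1/(2+2B)$. By Assumption 2.3(c), also $\|P_{\theta'}^n-\pi_\theta\|_{\mathcal V}<1/(2+2B)$ for all $\theta'$ near $\theta$. If $\pi_{\theta'}h=0$, then
$$
P^n_{\theta'}h=(I-\pi_{\theta'})(P^n_{\theta'}-\pi_\theta)h,\qquad\text{and}\qquad\|I-\pi_{\theta'}\|_{\mathcal V}\le1+B .
$$
Thus $P^n_{\theta'}$ contracts functions of $\pi_{\theta'}$-mean zero by a factor $1/2$. It preserves that class of functions, so its powers contract them too.

Cover $\Theta$ by finitely many such neighborhoods, and let $n_0$ be a common multiple of their exponents. For every $\theta$, and for $j\ge0$ and $0\le i<n_0$,
$$
\|P_\theta^{jn_0+i}h_\theta\|_{\mathcal V}\le\kappa^{i/\alpha_0}2^{-j}\|h_\theta\|_{\mathcal V}\le C2^{-j}.
$$
This is the first bound in (3), with $\rho=2^{-1/n_0}$.

*Lipschitz continuity.* Since $\pi_{\theta'}P_{\theta'}=\pi_{\theta'}$, the series below telescopes to $\pi_{\theta'}h_\theta$. Therefore
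$$
\nabla f(\theta')-\nabla f(\theta)=\pi_{\theta'}\big[\nabla F(\theta',\cdot)-\nabla F(\theta,\cdot)\big]+\sum_{n\ge0}\pi_{\theta'}(P_{\theta'}-P_\theta)P_\theta^nh_\theta .
$$
By Assumption 2.3(b)–(c), the right side has norm at most $Bc\big(1+C/(1-\rho)\big)\|\theta-\theta'\|$. Hence $\nabla f$ is Lipschitz, and the second bound in (3) follows from Assumption 2.3(b). ∎

## References

[AL22] A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. arXiv:2203.15797.

[AMP05] C. Andrieu, É. Moulines and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44, 2005.

[BC24] M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.* 62, 2024.

[BMP90] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

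[BRS18] J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

[BZ26] E. Blaser and S. Zhang. Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise. *AAAI*, 2026. arXiv:2409.19546.

[Cha26] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595.

[CM20] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[GRW20] S. Ghadimi, A. Ruszczyński and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.* 30, 2020.

[Jag13] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[MT09] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

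[PB26] A. K. Paul and S. Bhatnagar. Stochastic mirror descent under iterate-dependent Markov noise: analysis in the asymptotic and finite time regimes. arXiv:2605.15538.

[Pen26] Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785.

[RBG22] A. Roy, K. Balasubramanian and S. Ghadimi. Constrained stochastic nonconvex optimization with state-dependent Markov data. arXiv:2206.11346.

[SY19] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.

[XBG22] T. Xiao, K. Balasubramanian and S. Ghadimi. A projection-free algorithm for constrained stochastic multi-level composition optimization. arXiv:2202.04296.

[ZXL19] S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. arXiv:1902.02234.
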